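\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem,natbib}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{On the exact long-run optimality of equidistant designs for densely sampled superpositions of complex Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals with several damped oscillating modes are commonly modelled by sums of independent complex Ornstein-Uhlenbeck (OU) processes. Such sums are in general not Markov, so design criteria no longer split into contributions of single gaps. For known covariance, we compare the equidistant design on the line with all periodic designs of the same mean spacing $h$. Suppose that the drift coefficients lie within distance $W$ of a point of the imaginary axis. We prove that there is an absolute constant $c_0>0$ such that for $hW\le c_0$ the equidistant design is the unique optimum for both the integrated mean square prediction error (IMSPE) and the entropy criterion. The constant does not depend on the number, the weights or the sharpness of the modes, and it cannot exceed $\pi$. For the entropy criterion we also prove exact optimality for every process with a positive rational spectral density once $h$ is small enough. For one complex OU process with damping at most $1/(2h)$ plus an arbitrary independent signal with a spectral density in a band centred at its frequency, we show that the threshold for entropy optimality is precisely the Nyquist rate.
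\end{abstract}

\section{Introduction}
\label{sec:1}

Polar motion, charged particles in magnetic fields and randomly excited vibrations all give rise to damped stochastic oscillations. The basic model of a single mode is the complex Ornstein-Uhlenbeck (OU) process, which \citet{aks} used for the Chandler wobble. Most records contain several modes, or only one coordinate of a rotating vector. This leads to superpositions of OU processes \citep{bns} and, more generally, to continuous-time ARMA processes \citep{bfk}. Such processes are almost always sampled at equidistant times. We ask whether any other schedule with the same sampling rate can do better.

For the real OU process \citet{baz} proved that the equidistant design is optimal for the integrated mean square prediction error (IMSPE) and for the entropy criterion of \citet{sw}. OU sheets were treated on monotonic sets by \citet{bss} and on grids by \citet{dmk}. For the complex OU process, \citet{bszs} studied D-optimality. \citet{sb} computed both prediction criteria on a compact interval, and found that the entropy-optimal design is equidistant, while with an unknown mean the IMSPE-optimal one need not be. These exact results rest on the Markov property, which gives the inverse covariance matrix in closed form.

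Without that property, the classical theory is asymptotic \citep{sy,sc,mg,ritter}. For a fixed stationary covariance with a Brownian type singularity, it shows that the efficiency of the equidistant design tends to one as the spacing tends to zero. It does not identify the optimum at any given spacing, and it is not uniform in the covariance. The effect of perturbing a grid on Mat\'ern kriging was examined numerically by \citet{bachoc}.

We prove exact optimality for non-Markov processes, with both criteria taken in the long run. The main result is a sampling theorem of Nyquist type. If a finite superposition of complex OU processes is sampled faster than a universal multiple of its bandwidth, then every departure from equal spacing strictly worsens both criteria (Theorems \ref{thm:imspe} and \ref{thm:ent}). The spectrum may have any number of arbitrarily sharp peaks, so the result is uniform over processes with arbitrarily long memory. Entropy optimality at small spacings extends to all positive rational spectra, including those of differentiable processes (Theorem \ref{thm:rat}). In two subclasses we find the exact threshold for this criterion (Theorems \ref{thm:nyq} and \ref{thm:cm}).

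Section \ref{sec:2} introduces the model. Sections \ref{sec:3} and \ref{sec:4} state the results for the IMSPE and the entropy, Section \ref{sec:5} shows how optimality fails at lower rates, and Section \ref{sec:6} concludes. The proofs are collected in the Appendix.

\section{Superpositions of complex Ornstein-Uhlenbeck processes}
\label{sec:2}

All processes are centred, stationary, circularly symmetric complex Gaussian, with known covariance. The spectral density $f$ of a process $Z$ is normalized by
\[
\mathcal C(\tau):=\mathsf E\,Z(t+\tau)\overline{Z(t)}=\frac1{2\pi}\int_\R \e^{i\xi\tau}f(\xi)\dd\xi .
\]
The criteria depend only on $\mathcal C$, so real processes are covered as well, with differences of entropies halved.

The complex OU process solves $\mathrm dY=-\gamma Y\dd t+\sigma\dd\mathcal W$, where $\gamma=\lambda-i\omega$, $\lambda,\sigma>0$, and $\mathcal W$ is a complex Brownian motion with $\mathsf E|\mathcal W(1)|^2=1$. We consider
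\begin{equation}
\label{model}
Z=Y_1+\dots+Y_p+U,\qquad f(\xi)=\sum_{j=1}^p\frac{\sigma_j^2}{(\xi-\omega_j)^2+\lambda_j^2}+\varphi(\xi).
\end{equation}
Here $Y_1,\dots,Y_p$, $p\ge1$, are independent complex OU processes, and $U$ is an independent signal with spectral density $\varphi$, possibly zero. Put $\sigma^2:=\sum_j\sigma_j^2$.

A \emph{periodic design with mean spacing $h$} is a set $X=\{t_i\}_{i\in\Z}$ with gaps $d_i:=t_{i+1}-t_i>0$ and $t_{i+n}=t_i+nh$ for some $n\ge1$. There is no bound on $n$ or on the gaps. Let $\mspe(x;X)$ be the variance of $Z(x)$ given the observations on $X$. The two criteria are
\begin{align*}
\imspe(X)&:=\frac1{nh}\int_0^{nh}\mspe(x;X)\dd x,\\
\ent(X)&:=\lim_{N\to\infty}\frac1N\ln\det\big(\pi\e\,\mathcal C(t_i-t_j)\big)_{i,j=1}^N .
\end{align*}
The irregularity of a design is measured by
\[
\Delta(X):=\frac1n\sum_{i=1}^n\min\big\{|d_i/h-1|,\ (d_i/h-1)^2\big\}.
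\]
It vanishes exactly on the translates of $h\Z$. Uniqueness is always meant up to translation.

\begin{rem}
\label{rem:finite}
Periodic designs also govern arbitrary designs on long intervals. Let $f$ be rational and positive, and suppose that the equidistant design is optimal for all spacings near $h$. Repeat any $N$-point design in $[0,Nh]$ with period $Nh+1$. The added observations can only reduce the MSPE. They reduce the entropy of one block by at most the mutual information between $Z|_{(-\infty,0]}$ and $Z|_{[1,\infty)}$, which is finite for a rational spectrum. Since $\imspe(h\Z)$ and $\ent(h\Z)$ are continuous in $h$, no such design improves on these values by more than $o(1)$ as $N\to\infty$. The finite equidistant design attains them in the limit.
\end{rem}

\section{Optimal design for the IMSPE criterion}
\label{sec:3}

We say that the process \eqref{model} has \emph{bandwidth at most $W$} if for some $\omega_0\in\R$
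\[
\lambda_j^2+(\omega_j-\omega_0)^2\le W^2,\qquad j=1,\dots,p,
\]
and $\varphi$ is bounded and vanishes outside $[\omega_0-W,\omega_0+W]$.

\begin{thm}
\label{thm:imspe}
There is an absolute constant $c_0>0$ with the following property. If the process \eqref{model} has bandwidth at most $W$ and $hW\le c_0$, then every periodic design $X$ with mean spacing $h$ satisfies
\[
\imspe(X)\ge\imspe(h\Z)+\frac{\sigma^2h}{9}\,\Delta(X).
\]
In particular, the equidistant design is the unique IMSPE-optimal design.
\end{thm}

Thus an upper bound on the bandwidth is all one has to know in order to choose the design. A similar conclusion holds for correlated modes, with a threshold that depends on the process.

\begin{thm}
\label{thm:imspe2}
Let $f$ be rational and positive on $\R$, with $f(\xi)\sim\sigma^2\xi^{-2}$ as $|\xi|\to\infty$. Then there is $h_0>0$ such that the inequality of Theorem \ref{thm:imspe} holds for all $h\le h_0$.
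\end{thm}

\section{Optimal information gain}
\label{sec:4}

Under the same bandwidth condition the two criteria select the same design.

\begin{thm}
\label{thm:ent}
The constant $c_0$ can be chosen so that, under the conditions of Theorem \ref{thm:imspe},
\[
\ent(X)\le\ent(h\Z)-\Delta(X)/13 .
\]
\end{thm}

The next theorem covers every continuous-time ARMA process whose spectral density has no real zero. Examples are the position of a randomly driven damped oscillator and any cascade of complex OU filters.

\begin{thm}
\label{thm:rat}
Let $f$ be rational, integrable and positive on $\R$. There are $h_0,c>0$, depending on $f$, such that for all $h\le h_0$ and every periodic design $X$ with mean spacing $h$,
\[
\ent(X)\le\ent(h\Z)-c\,\Delta(X).
\]
\end{thm}

For $p=1$, \eqref{model} is Kolmogorov's model of polar motion, with the periodic term replaced by a random signal. Here the sharp threshold can be found.

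\begin{thm}
\label{thm:nyq}
Let $p=1$ and $\lambda_1h\le1/2$. If $\varphi$ is any integrable spectral density vanishing outside $[\omega_1-\pi/h,\,\omega_1+\pi/h]$, then the equidistant design is the unique entropy-optimal periodic design with mean spacing $h$. This is false if $\pi/h$ is replaced by any larger number.
\end{thm}

Finally, no condition on the rate is needed when all modes rotate with the same frequency.

\begin{thm}
\label{thm:cm}
Let $\omega_1=\dots=\omega_p$ and $\varphi=0$. Then for every $h>0$ the equidistant design is the unique entropy-optimal periodic design with mean spacing $h$. The same holds if the observations carry independent Gaussian errors with a common variance.
\end{thm}

\section{Examples at resonance}
\label{sec:5}

In both examples $h=1$, and $\Z$ is compared with the interlaced design $X_*:=2\Z\cup(2\Z+\frac12)$.

\begin{ex}
\label{ex:res}
Take two modes with variance $1/2$, common damping $\lambda$ and frequencies $\pm\pi$. Then $\mathcal C(\tau)=\e^{-\lambda|\tau|}\cos\pi\tau$, which is also the correlation function of one coordinate of a complex OU process. We can write $Z(t)=A(t)\cos\pi t+B(t)\sin\pi t$ with independent $A$ and $B$ having covariance $\e^{-\lambda|\tau|}$.

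The design $\Z$ observes only $A$, whereas $X_*$ observes both $A$ and $B$ with spacing $2$. Using the predictor $A(0)\cos\pi x+B(\frac12)\sin\pi x$ for $|x|\le1$, we get
\begin{gather*}
\imspe(\Z)\ge\tfrac12,\qquad \imspe(X_*)\le3\lambda,\\
\ent(X_*)-\ent(\Z)=\ln\big(1+\e^{-2\lambda}\big)>0 .
\end{gather*}
The bandwidth is at most $\sqrt{\pi^2+\lambda^2}$. Hence Theorems \ref{thm:imspe} and \ref{thm:ent} fail for every $c_0>\pi$, and there the IMSPE efficiency of the equidistant design can be arbitrarily close to zero.
\end{ex}

\begin{ex}
\label{ex:nyq}
Let $p=1$, $\omega_1=0$ and $0<\epsilon<1$. Let $\varphi=a$ on $(-\pi,-\pi+\epsilon)\cup(\pi,\pi+\epsilon)$ and $\varphi=0$ elsewhere. We use formula \eqref{bloch} below. On $\Z$ the two intervals are aliases of each other, so $\ent(\Z)=\frac{\epsilon}{2\pi}\ln a+O(1)$ as $a\to\infty$. On $X_*$ the vectors $e_{\theta+\pi}$ and $e_{\theta-\pi}$ are orthogonal, so $\ent(X_*)=\frac\epsilon\pi\ln a+O(1)$. This proves the last assertion of Theorem \ref{thm:nyq}.
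\end{ex}

\section{Conclusions}
\label{sec:6}

Long-run optimality of equal spacing does not require the Markov property. For superpositions of complex OU processes it holds for both criteria as soon as the sampling rate exceeds a universal multiple of the bandwidth, and it can fail badly just below the Nyquist rate. For the entropy criterion it holds at high rates for all positive rational spectra.

Two questions remain open. The proof gives no useful numerical value of $c_0$, and we only know that the best constant lies in $(0,\pi]$. Moreover, the IMSPE results are restricted to non-differentiable processes: we have not proved an IMSPE analogue of Theorem \ref{thm:rat}.

\begin{appendix}
\section{Appendix}

\subsection{Preliminaries}

Replacing $Z(t)$ by $a\,\e^{-i\omega t}Z(ht)$ multiplies the IMSPE by $|a|^2$ and adds a constant to the entropy. So we assume that the mean spacing is $1$ and that $X$ has period $n$. Auxiliary designs of period $n$ may have a different number of points. Sums over gaps always run over one period, and $\delta_i:=d_i-1$. The letters $c,C$ denote positive constants that may change from line to line.

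For periodic operators on $L^2(\R)$ or $\ell^2(\Z)$, $\Tr$ denotes the trace per period and $\|A\|_2^2:=\Tr A^*A$. This trace is cyclic and satisfies the usual H\"older inequalities. A function of $\xi$ is identified with the corresponding Fourier multiplier.

Let $C_X$ be the covariance matrix of the observations. Let $\cE(X)$ be the limit of $M^{-1}$ times the log-determinant of its restriction to $M$ periods. If there are $n$ points per period, then $\ent(X)=\ln(\pi\e)+\cE(X)/n$. Szeg\H o's theorem for block Toeplitz matrices gives
\begin{equation}
\label{bloch}
\begin{gathered}
\cE(X)=\Tr\ln C_X=\frac n{2\pi}\int_0^{2\pi/n}\ln\det C_\theta\dd\theta,\\
C_\theta:=\frac1n\sum_{\xi\in\theta+2\pi\Z/n}f(\xi)\,e_\xi e_\xi^*,
\end{gathered}
\end{equation}
where $e_\xi$ is the vector of the values $\e^{i\xi t_j}$ over one period.

We use two more standard facts. By the reproducing kernel description of kriging,
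\begin{equation}
\label{rkhs}
\Var\big(Z(x)\,\big|\,Z|_Y\big)=\sup_{u|_Y=0}\frac{|u(x)|^2}{\|u\|_f^2},\qquad \|u\|_f^2:=\frac1{2\pi}\int\frac{|\widehat u|^2}{f}\dd\xi .
\end{equation}
By the chain rule, if $X\subset X'$ have the same period, then
\begin{equation}
\label{chain}
\cE(X')-\cE(X)=\sum_{x\in(X'\setminus X)\cap[0,n)}\ln\Var\big(Z(x)\,\big|\,Z|_{X\cup(X'\cap(-\infty,x))}\big).
\end{equation}

The first lemma removes very long and very short gaps.

\begin{lem}
\label{lem:reg}
Fix $L\ge3$. Obtain $X'$ from $X$ by splitting each gap $d>2L$ into $\lfloor d/L\rfloor$ equal parts. Let $N$ be the number of points inserted per period, and put $s:=\sum\delta_i'^2$. Let $X''$ be a maximal $\frac12$-separated subset of $X'$ of period $n$. Then:
\begin{enumerate}
\item[(i)] the gaps of $X'$ are at most $2L$, $\sum\delta_i'=-N$, and $s\ge\max\{4N,\,n\Delta(X)\}$;
\item[(ii)] the gaps of $X''$ lie in $[\frac12,2L+1]$, at most $8s$ points per period are deleted, and $\sum\delta_i''^2+|\sum\delta_i''|\le C_Ls$.
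\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Each new part has length $\ell\in[L,3L/2]$, so $(\ell-1)^2\ge\max\{4,\ell\}$. This gives (i).

A deleted point is at distance less than $\frac12$ from a retained one. This bounds the gaps of $X''$. It also shows that each deleted point is an endpoint of a gap of $X'$ shorter than $\frac12$, and there are at most $4s$ such gaps. Finally, a gap of $X''$ is either a gap of $X'$ or contains a deleted point, and $\sum\delta''_i$ equals the number of deleted points minus $N$. \proofend

\subsection{Proof of Theorems \ref{thm:imspe}, \ref{thm:imspe2} and \ref{thm:ent}}

The idea is to work with $1/f$. Although $f$ may be arbitrarily large, $1/f$ is a uniformly small perturbation of $\xi^2$. The perturbation has no uniform smoothness at low frequencies, but these frequencies are not aliased by $\Z$.

Let $\mathcal V$ be the class of measurable functions $v$ on $\R$ with $|v|\le1$ that agree for $|\xi|>\frac12$ with a function holomorphic and bounded by $1$ on $\{\xi\in\mathbb C:|\xi|>\frac12\}$. It contains the constant $1$.

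Let $R_X$ be the inverse of $-\mathrm d^2/\mathrm dx^2$ with Dirichlet conditions on $X$. It acts separately on each cell $[t_i,t_{i+1}]$. In the coordinate $x=t_i+yd_i$, $0\le y\le1$, its kernel is $d_i(\min\{y,y'\}-yy')$. Thus $\|R_X\|=\max d_i^2/\pi^2$ and $\Tr R_X=\sum d_i^2/6$.

\begin{lem}
\label{lem:trace}
Let $X$ have period $n\in\mathbb N$, any number of points, and gaps in $[\frac12,7]$. Put $\varepsilon:=\sum\delta_i^2+|\sum\delta_i|$. There is an absolute constant $C$ such that for all $k\ge1$ and $v_1,\dots,v_k\in\mathcal V$,
\begin{equation}
\label{trace}
\big|\Tr(R_Xv_1\cdots R_Xv_k)-\Tr(R_\Z v_1\cdots R_\Z v_k)\big|\le C^k\varepsilon .
\end{equation}
\end{lem}

\noindent\emph{Proof. Step 1: local multipliers.} Call a multiplier $m$ \emph{local} if it equals $aI$ plus convolution with a function $\kappa\in C^2(\R\setminus\{0\})$, where
\[
[m]:=|a|+\sup_{x\ne0}\,(1+|x|)^4\big(|\kappa(x)|+|\kappa'(x)|+|\kappa''(x)|\big)<\infty .
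\]
For local $m_j$ and $|\xi|\le3$ consider the two quantities
\begin{equation}
\label{local}
\Tr(R_Xm_1\cdots R_Xm_k),\qquad \int_0^n\e^{-i\xi x}\big(R_Xm_1\cdots m_{k-1}R_X\,\e^{i\xi\cdot}\big)(x)\dd x .
\end{equation}
We claim that each differs from its value for $\Z$ by at most $K\varepsilon$, where $K$ denotes a bound of the form $C^k\prod_j[m_j]$.

Expand every $R_X$ into cells and use cell coordinates. Either quantity becomes $\sum_i\Psi\big((d_{i+l})_{l\in\Z}\big)$, with a function $\Psi$ on $[\frac12,7]^\Z$ that does not depend on $X$ or $n$. Namely, $\Psi$ is a sum over cell indices $i_1=0,i_2,\dots,i_k$ of integrals over unit cubes. The integrands depend on the gaps only through powers of the $d_{i_j}$, through the factors $\kappa_j(x-x')$ linking consecutive cells of the chain, and in the second case through a factor $\e^{i\xi(x-x')}$ linking its ends.

For $x,x'$ in cells $i,i'$, the difference $x-x'$ is a linear form in $|i-i'|+1$ gaps with coefficients in $[-1,1]$. Its sign does not depend on the gaps, and $|x-x'|\ge(|i-i'|-1)/2$. So every term is twice differentiable in the gaps. With $q_j:=1+|i_j-i_{j+1}|$, the sum of the suprema of its partial derivatives of order at most two is bounded by $K(1+\sum_jq_j)^2\prod_jq_j^{-4}$. Summing over the cell indices,
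\[
\sup|\Psi|+\sum_l\sup|\partial_l\Psi|+\sum_{l,l'}\sup|\partial_l\partial_{l'}\Psi|\le K .
\]
Expand $\Psi$ to first order at the constant sequence $1$, use $2|\delta_l\delta_{l'}|\le\delta_l^2+\delta_{l'}^2$ in the remainder, and sum over a period. A period has $n-\sum\delta_i$ points, so the result is $n\Psi(1)+O(K\varepsilon)$. This proves the claim.

\smallskip
\emph{Step 2: splitting.} Fix smooth cut-off functions $\chi_0,\chi$ with values in $[0,1]$. Let $\chi_0$ equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$, and let $\chi$ equal $1$ on $[-2,2]$ and vanish outside $[-3,3]$.

For $v\in\mathcal V$ the multiplier $(1-\chi_0)v$ is local, with $[(1-\chi_0)v]\le C$. Indeed, by Cauchy's estimates it equals $\sum_{l=0}^3a_l(1+i\xi)^{-l}$ with bounded $a_l$, plus a function which, together with its first four derivatives, is $O((1+|\xi|)^{-4})$. Each of these terms is local.

Substitute $v_j=\chi_0v_j+(1-\chi_0)v_j$ in \eqref{trace} and expand into $2^k$ terms. Step 1 handles the term in which all factors are local. By cyclicity, every other term has the form
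\[
\Tr\big(w_1B_1(X)\cdots w_qB_q(X)\big),\qquad B_j(X)=\chi R_Xm_{j,1}R_X\cdots m_{j,k_j-1}R_X\chi ,
\]
where the $w_j$ are multipliers bounded by $1$, $[m_{j,l}]\le C$ and $\sum_jk_j=k$.

\smallskip
\emph{Step 3: low frequencies.} The operator $B_j(\Z)$ commutes with integer translations, and the support of $\chi$ is shorter than $2\pi$. Hence $B_j(\Z)$ is a multiplier. Put $E_j:=B_j(X)-B_j(\Z)$.

For any bounded multiplier $w$ we have $\Tr(wB_j(X))=\frac1{2\pi}\int w\chi^2b_X\dd\xi$, where $b_X(\xi)$ is the corresponding second quantity in \eqref{local}. Step 1 therefore gives
\begin{equation}
\label{first}
|\Tr(wE_j)|\le C^{k_j}\|w\|_\infty\,\varepsilon .
\end{equation}
Since $\chi^2$ is local, $\|B_j(X)\|_2^2$ is a quantity of the first kind in \eqref{local}. Step 1 and \eqref{first} yield
\begin{equation}
\label{second}
\|E_j\|_2^2=\|B_j(X)\|_2^2-\|B_j(\Z)\|_2^2-2\,\mathrm{Re}\Tr\big(B_j(\Z)^*E_j\big)\le C^{2k_j}\varepsilon .
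\end{equation}

Now insert $B_j(X)=B_j(\Z)+E_j$ and expand. The term without any $E_j$ is the value for $\Z$. In a term with exactly one $E_j$ all other factors are multipliers, so \eqref{first} applies. In a term with more, apply \eqref{second} to two of them and bound all other factors in operator norm. Each of these terms is at most $C^k\varepsilon$, and altogether there are at most $4^k$ of them. \proofend

\begin{prop}
\label{prop:main}
There is an absolute constant $\eta_0>0$ such that if $f$ is bounded and $1/f=\xi^2+\eta v$ with $v\in\mathcal V$ and $0<\eta\le\eta_0$, then every periodic design with mean spacing $1$ satisfies
\[
\imspe(X)\ge\imspe(\Z)+\Delta(X)/9,\qquad \ent(X)\le\ent(\Z)-\Delta(X)/13 .
\]
\end{prop}

\noindent\emph{Proof.} We first expand both criteria for a design $Y$ of period $n$ with gaps at most $6$. Let $G_Y$ be the covariance operator of the kriging error. Its reproducing kernel space is $\{u\in H^1(\R):u|_Y=0\}$ with the norm $\|\cdot\|_f$, so $G_Y=(R_Y^{-1}+\eta v)^{-1}$. For small $\eta$,
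\begin{equation}
\label{expG}
\int_0^n\mspe(x;Y)\dd x=\Tr G_Y=\frac16\sum d_i^2+\sum_{k\ge1}(-\eta)^k\Tr\big((R_Yv)^kR_Y\big).
\end{equation}
We claim also that, with $c_f$ depending only on $f$,
\begin{equation}
\label{expE}
\cE(Y)=nc_f+\sum\ln d_i-\sum_{k\ge1}\frac{(-\eta)^k}{k}\Tr(R_Yv)^k .
\end{equation}
The last term, including its sign, equals $\Tr\ln(I+\eta R_Y^{1/2}vR_Y^{1/2})$.

For $v=1$ the process is OU with $\lambda=\sqrt\eta$, and $\cE(Y)=\sum\ln\frac{1-\e^{-2\lambda d_i}}{2\lambda}$. In this case \eqref{expE} is the product formula for $\sinh$.

In general, put $v_t:=1-t+tv$ and $f_t:=1/(\xi^2+\eta v_t)$ for $0\le t\le1$, and let $S$ denote sampling on $Y$. Then $C_Y=Sf_tS^*$ is boundedly invertible, $\dot f_t=-\eta f_t^2\dot v_t$, and $G_Y=f_t-f_tS^*C_Y^{-1}Sf_t$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\cE(Y)=\Tr(C_Y^{-1}\dot C_Y)=\eta\Tr(G_Y\dot v_t)-\frac{n\eta}{2\pi}\int f_t\dot v_t\dd\xi .
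\]
The first term is the derivative of $\Tr\ln(I+\eta R_Y^{1/2}v_tR_Y^{1/2})$, and the second is $n$ times a quantity independent of $Y$. Integration over $t$ proves \eqref{expE}.

Apply Lemma \ref{lem:reg} with $L=3$. The operator $R_{X''}-R_{X'}$ is positive and has trace at most $Cs$. Together with Lemma \ref{lem:trace} for $X''$, this shows that the $k$th trace in \eqref{expG} or \eqref{expE} changes by at most $C^{k+1}s$ when $\Z$ is replaced by $X'$. So for small $\eta$ both series change by at most $C\eta s$.

Adding observations reduces the MSPE, and $\sum d_i'^2=n-N+s\ge n+3s/4$. Therefore
\[
\Tr G_X\ge\Tr G_{X'}\ge\Tr G_\Z+(\tfrac18-C\eta)s .
\]

For an inserted point, take $u$ in \eqref{rkhs} to be the hat function on the two adjacent cells of $X'$. Then $\|u\|_f^2\le\frac23+3\eta\le1$, so \eqref{chain} gives $\cE(X)\le\cE(X')$. Since $\ln(1+\delta)\le\delta-\delta^2/12$ for $-1<\delta\le5$ and $\sum\delta'_i\le0$,
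\[
\cE(X)\le\cE(X')\le\cE(\Z)-(\tfrac1{12}-C\eta)s .
\]
As $s\ge n\Delta(X)$, the proposition follows. \proofend

\medskip
To prove Theorems \ref{thm:imspe} and \ref{thm:ent}, rescale so that $h=1$, $\sum\sigma_j^2=1$ and $\sum\sigma_j^2\omega_j=0$. This divides the IMSPE by $\sigma^2h$ and replaces $W$ by $hW$. Now $|\omega_j\pm i\lambda_j|\le2W$, and $\varphi$ vanishes outside $[-2W,2W]$.

For complex $|\xi|\ge4W$, the $j$th term in \eqref{model} is $\sigma_j^2\xi^{-2}\big(1+2\omega_j/\xi+O(W^2/|\xi|^2)\big)$. The first order terms cancel in the sum. Hence $1/f-\xi^2$ extends holomorphically to $|\xi|>C_1W$ and is $O(W^2)$ there, with absolute constants. For real $|\xi|\le C_1W$ we have $0<1/f\le(|\xi|+2W)^2$, so the same bound holds. Thus Proposition \ref{prop:main} applies with $\eta=CW^2$ whenever $W$ is below an absolute constant.

In Theorem \ref{thm:imspe2} we can write $\sigma^2/f=(\xi-\omega)^2+v_0(\xi)$, where $\omega\in\R$ and $v_0$ is rational and bounded on $\R$. After rescaling, $1/f=\xi^2+h^2v_0(\omega+\xi/h)$, and Proposition \ref{prop:main} applies for small $h$. \proofend

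\subsection{Proof of Theorem \ref{thm:rat}}

Let $f$ decay like $\xi^{-2r}$. The case $r=1$ has just been reduced to Proposition \ref{prop:main}, so let $r\ge2$. After rescaling to mean spacing $1$, the spectral density is
\[
f^0(\xi)\,g(\xi/h),\qquad f^0(\xi):=(h^2+\xi^2)^{-r},
\]
where $g$ is a fixed rational function with $c\le g\le C$ on $\R$ and $g(\infty)=1$. The inverse Fourier transform $\psi$ of $g-1$ is smooth on each half-line, and it and its derivatives are bounded and decay exponentially.

A superscript $0$ refers to the Mat\'ern process $Z^0$ with density $f^0$, and $D:=\cE-\cE^0$. We regard these as functions of a periodic sequence of gaps, of any mean. Throughout, $h$ is small, and constants depend neither on $h$ nor on the period. We show that $\cE^0$ is concave, with curvature bounded below at equal spacing, and that $D$ is too small to move the maximum.

\smallskip
\emph{Step 1: divided differences.} Let $B_i$ be the B-spline with knots $t_i,\dots,t_{i+r}$ and integral one, and put $M_i(x):=\e^{h(x-t_i)}B_i(x)$. Then
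\[
\zeta_i:=r!\,\e^{-ht_i}\,[t_i,\dots,t_{i+r}]\big(\e^{ht}Z(t)\big)=\int M_i(x)\,(\partial+h)^rZ(x)\dd x .
\]
The covariance matrix of the $\zeta_i$ is $\Gamma=\Gamma^0+\Phi$, where
\[
\Gamma^0_{ij}=\int M_iM_j\dd x,\qquad \Phi_{ij}=\iint M_i(x)\,h\psi\big(h(x-y)\big)M_j(y)\dd x\dd y .
\]
Moreover, $c\Gamma^0\le\Gamma\le C\Gamma^0$.

The passage from $Z(t_1),Z(t_2),\dots$ to $Z(t_1),\dots,Z(t_r),\zeta_1,\zeta_2,\dots$ is triangular. The coefficient of $Z(t_{i+r})$ in $\zeta_i$ is $\beta_i=r!\,\e^{h(t_{i+r}-t_i)}/\prod_{j=0}^{r-1}(t_{i+r}-t_{i+j})$.

The covariance of $Z(t_1),\dots,Z(t_r)$ given all $\zeta_i$, $i\ge1$, is nonsingular. For $Z^0$ this holds because these $\zeta_i$ depend only on the driving noise after $t_1$, which is independent of the nondegenerate state at $t_1$. For $Z$ it follows from $g\ge c$. Consequently
\begin{equation}
\label{gram}
\cE^0=-2\sum\ln\beta_i+\Tr\ln\Gamma^0,\qquad D=\Tr\ln\Gamma-\Tr\ln\Gamma^0 .
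\end{equation}

Suppose that the gaps lie in $[\frac12,\Lambda]$. Then $\Gamma^0$ is banded, and its entries are smooth functions of boundedly many gaps, uniformly in $h$. The B-splines form a Riesz sequence with bounds depending only on $r$ and $\Lambda$ \citep{deboor}, and $M_i-B_i=O(h)$. Hence $cI\le\Gamma^0\le CI$. The inverse of such a banded matrix has exponentially decaying entries \citep{dms}.

\smallskip
\emph{Step 2: concavity of $\cE^0$.} The covariance $\mathcal C^0$ is the convolution of $r$ copies of $\e^{-hx}1_{x\ge0}$ and $r$ copies of its reflection. For increasing vectors $x,y$,
\[
\det\big(\e^{-h(x_i-y_j)}1_{x_i\ge y_j}\big)=\e^{-h\sum(x_i-y_i)}\,1\{y_1\le x_1<y_2\le x_2<\cdots\}.
\]
By the composition formula for determinants \citep{karlin}, $\det(\mathcal C^0(x_i-y_j))$ is therefore a marginal of the exponential of a linear function, restricted to a set defined by inequalities between pairs of coordinates. Such a set is convex and is closed under coordinatewise maxima and minima. Marginals preserve log-concavity \citep{prekopa} and log-supermodularity \citep{kr}. Thus $\ln\det(\mathcal C^0(x_i-y_j))$ is concave in $(x,y)$, and its mixed second partial derivatives at $x=y$ are nonnegative. In particular, $\cE^0$ is concave in the gaps.

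Let $F(x):=\ln\det(\mathcal C^0(x_i-x_j))$, and let $\ell_i(\cdot)$ be the kriging weights of $Z^0$. For $i\ne j$, the derivative $F_{ij}$ is a sum of four of these nonnegative mixed derivatives. The one with respect to $x_i$ and $x_j$ equals $-\ell_i'(x_j)\ell_j'(x_i)$. As $F$ is translation invariant, its second derivative in a direction $u$ with $u_{i+1}-u_i=\delta_i$ is
\[
-\sum_{i<j}F_{ij}(u_i-u_j)^2\le\sum_i\ell_i'(x_{i+1})\ell_{i+1}'(x_i)\,\delta_i^2 .
\]

In the interior of a long section of $\Z$, the coefficient of $\delta_i^2$ converges to $-\ell'(1)^2$, where $\ell$ is the even weight function of the origin in $\Z$. We have
\[
\ell'(1)=-\frac1\pi\int_0^\pi\frac{\sum_k(\theta+2\pi k)f^0(\theta+2\pi k)}{\sum_kf^0(\theta+2\pi k)}\,\sin\theta\dd\theta .
\]
As $h\to0$ the fraction stays bounded, and its numerator tends to $\sum_k(\theta+2\pi k)^{1-2r}$. Pairing $k$ with $-k-1$ shows that this sum is positive on $(0,\pi)$. So $\ell'(1)^2\ge c$.

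For fixed $h$ and periodic $\delta$, the third derivatives of $F$ per period are bounded uniformly in the length of the section. Indeed, the covariance matrices are uniformly invertible, and their entries and the derivatives of these decay exponentially. So the second derivatives converge to those of $\cE^0$. Hence the second derivative of $\cE^0$ at equal spacing in the direction $\delta$ is at most $-c\sum\delta_i^2$.

By \eqref{gram}, the third derivative of $\cE^0$ is at most $C\|\delta\|_\infty\sum\delta_i^2$ for gaps in $[\frac12,2]$, uniformly in $h$. By shift invariance, the first order Taylor polynomial at equal spacing is $\sum(\kappa_0+\kappa_1\delta_i)$, and \eqref{gram} gives $|\kappa_0|,|\kappa_1|\le C_0$ with $C_0$ depending only on $r$. So there is $t_0\in(0,\frac12]$ such that the concave function
\[
q(\delta):=\cE^0-\sum(\kappa_0+\kappa_1\delta_i)
\]
is at most $-c\sum\delta_i^2$ for $\|\delta\|_\infty\le t_0$. Concavity gives $q(\delta)\le q(t\delta)/t$ for $0<t\le1$. Taking $t=t_0/\Lambda$, we obtain for all gaps in $(0,\Lambda]$
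\begin{equation}
\label{base}
\cE^0\le\sum\big(\kappa_0+\kappa_1\delta_i-c_\Lambda\delta_i^2\big),\qquad c_\Lambda>0 .
\end{equation}

\smallskip
\emph{Step 3: the perturbation.} Let the gaps $1+\delta_i$ lie in $[\frac12,\Lambda]$, and let dots denote derivatives along $1+t\delta$, $0\le t\le1$. Constants may now depend on $\Lambda$. Put $|\delta|^2:=\sum\delta_i^2$ and
\[
a_{ij}:=\sum_{l=0}^{r-1}\big(|\delta_{i+l}|+|\delta_{j+l}|\big)+h\sum_{l=\min\{i,j\}}^{\max\{i,j\}+r}|\delta_l| .
\]
In cell coordinates the sign of $x-y$ does not depend on $t$. So the $\nu$th derivative of $\Phi_{ij}$ is at most $Ch\,\e^{-ch|i-j|}a_{ij}^\nu$ for $\nu=0,1,2$. Also $\sum_ia_{i,i+k}^2\le C(1+h|k|)^2|\delta|^2$. Therefore
\[
\|\dot\Phi\|_2\le C\sqrt h\,|\delta|,\qquad \sum_i|\ddot\Phi_{i,i+k}|\le Ch\,\e^{-ch|k|}|\delta|^2 ,
\]
and the rows and columns of $\Phi$ have $\ell^2$ norm $O(\sqrt h)$.

Let $A:=\Gamma^{-1}$ and $A^0:=(\Gamma^0)^{-1}$. The identities
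\[
A-A^0=-A\Phi A^0=-A^0\Phi A^0+A^0\Phi A\Phi A^0
\]
show that the columns of $A-A^0$ have norm $O(\sqrt h)$ and that its entries are $O(h)$. The banded matrices $\dot\Gamma^0$ and $\ddot\Gamma^0$ satisfy $\|\dot\Gamma^0\|_2\le C|\delta|$ and $\sum_{i,j}|\ddot\Gamma^0_{ij}|\le C|\delta|^2$, with $i$ in one period. Hence
\[
\big|\Tr(A\ddot\Gamma-A^0\ddot\Gamma^0)\big|\le Ch|\delta|^2,\qquad \|A\dot\Gamma-A^0\dot\Gamma^0\|_2\le C\sqrt h\,|\delta| .
\]
The second derivative of $\Tr\ln\Gamma$ is $\Tr(A\ddot\Gamma)-\Tr(A\dot\Gamma A\dot\Gamma)$, so $|\ddot D|\le C\sqrt h\,|\delta|^2$. By Taylor's formula and shift invariance,
\begin{equation}
\label{pert}
D=\sum\big(b_0+b_1\delta_i\big)+O\big(\sqrt h\,|\delta|^2\big),\qquad |b_0|,|b_1|\le C\sqrt h .
\end{equation}
The bounds on $b_0$ and $b_1$ follow from the Cauchy-Schwarz inequality, applied to $\Phi$ and to $A\dot\Gamma-A^0\dot\Gamma^0$ with $\delta\equiv1$.

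Next we bound the effect of deleting points. If $u$ vanishes on a set with gaps at most $\Lambda$, then $\|u\|_{L^2}\le\Lambda\|u'\|_{L^2}$. By H\"older's inequality,
\[
\int|\widehat u|^2(h^2+\xi^2)^{r-1/2}\dd\xi\le C\int|\widehat u|^2(h^2+\xi^2)^r\dd\xi .
\]
Since $|1/g(\xi/h)-1|\le Ch(h^2+\xi^2)^{-1/2}$, the norms of $u$ in \eqref{rkhs} for $Z$ and $Z^0$ have ratio $1+O(h)$. By \eqref{chain}, $D$ changes by $O(h)$ per deleted point, as long as the gaps remain at most $\Lambda$.

\smallskip
\emph{Step 4: conclusion.} Apply Lemma \ref{lem:reg}. For $h\le1/L$, a smooth bump of width $L$ in \eqref{rkhs} shows that the variance at an inserted point, given all other points of $X'$, is at least $cL^{2r-1}$, with $c$ independent of $L$. Fix $L$ so that $\ln(cL^{2r-1})\ge2C_0$, and put $\Lambda=2L+1$. Then \eqref{chain} and \eqref{base} give
\[
\cE(X)\le\cE(X')-2C_0N,\qquad \cE^0(X')\le n\kappa_0+2C_0N-c_\Lambda s .
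\]
The deletion bound and \eqref{pert}, applied to $X''$, give $D(X')\le nb_0+C\sqrt h\,s$. Since $\cE(\Z)=n(\kappa_0+b_0)$,
\[
\cE(X)\le\cE(\Z)-(c_\Lambda-C\sqrt h)\,s .
\]
For small $h$ the theorem follows from $s\ge n\Delta(X)$. \proofend

\subsection{Proof of Theorem \ref{thm:nyq}}

Normalize so that $h=1$ and $Y_1$ has covariance $\e^{-\lambda|\tau|}$ with $\lambda\le\frac12$. A superscript $0$ now refers to $Y_1$. By the Markov property, $\cE^0(X)=\sum\ln(1-\e^{-2\lambda d_i})$. Since $\sum\delta_i=0$,
\[
\cE^0(X)=\cE^0(\Z)-\sum b(d_i),\qquad b(d):=\int_1^d\frac{(d-t)\lambda^2}{\sinh^2\lambda t}\dd t .
\]
The function $b$ is positive for $d\neq1$. From $\lambda^2/\sinh^2\lambda t\ge t^{-2}-\lambda^2/3$ on $[1,\frac54]$ we get
\begin{equation}
\label{bbound}
b(d)\ge\big(\tfrac15-\tfrac1{48}\big)(d-\tfrac54)_+\ge0.179\,(d-\tfrac54)_+ .
\end{equation}

The Markov property also gives $e_\xi^*(C^0_\theta)^{-1}e_\xi=\sum g_\xi(d_i)$ for $\xi\in\theta+2\pi\Z/n$, where
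\[
g_\xi(d):=\frac{|\e^{i\xi d}-\e^{-\lambda d}|^2}{1-\e^{-2\lambda d}}=\tanh\frac{\lambda d}2+k_\xi(d),\qquad k_\xi(d):=\frac{1-\cos\xi d}{\sinh\lambda d}.
\]
This is the information function of \citet{bszs}.

Factor $C^0_\theta$ out of the determinant in \eqref{bloch}, and apply the identity $\det(I+AB)=\det(I+BA)$ and Hadamard's inequality. This gives
\begin{equation}
\label{had}
\cE(X)\le\cE^0(X)+\frac n{2\pi}\int_{-\pi}^{\pi}\ln\Big(1+\frac{\varphi(\xi)}n\sum g_\xi(d_i)\Big)\dd\xi .
\end{equation}
Equality holds for $X=\Z$, because then the $e_\xi$ with $\xi\in\theta+2\pi\Z/n$ and $|\xi|<\pi$ are orthogonal eigenvectors of $C^0_\theta$.

We claim that for $0<\xi\le\pi$, $k=k_\xi$ and all $d>0$,
\begin{equation}
\label{tangent}
k(d)-k(1)-k'(1)(d-1)\le\big(-k'(1)\big)_+\,(d-\tfrac54)_+ .
\end{equation}
Put $x=\lambda d$ and $y=\xi d$. For $y<2\pi$, differentiation gives
\begin{gather*}
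\frac{d\,k'(d)}{k(d)}=y\cot\frac y2-x\coth x,\\
\frac{2k''(d)}{k(d)}=\big(2\lambda P(x)+\xi Q(y)\big)^2-2\lambda^2-\xi^2,
\end{gather*}
where $P(x)=\coth x-1/x$ and $Q(y)=2/y-\cot(y/2)$ are positive and increasing. By the Cauchy-Schwarz inequality, $k$ is concave wherever $2P^2+Q^2\le1$. This holds in two regions:
\begin{itemize}
\item for $x\le2$, $y\le\pi$, where $P<0.538$ and $Q<0.637$;
\item for $x\le\frac58$, $y\le\frac{5\pi}4$, where $P<0.209$ and $Q<0.924$.
\end{itemize}
The function $d\,k'(d)/k(d)$ decreases on $(0,2\pi/\xi)$. For $d\ge2\pi/\xi$ we have $k(d)\le2/\sinh(2\pi\lambda/\xi)\le k(5\pi/(4\xi))$. So if $\xi d_*\le5\pi/4$ and $k'(d_*)\le0$, then $k(d)\le k(d_*)$ for all $d\ge d_*$.

Choose $d_*=\min\{2/\lambda,\pi/\xi\}$ if $k'(1)\ge0$, and $d_*=\frac54$ otherwise. In both cases $d_*\ge1$, $k$ is concave on $(0,d_*]$, and $k'(d_*)\le0$. This proves \eqref{tangent}.

Now $-k_\xi'(1)/k_\xi(1)=\lambda\coth\lambda-\xi\cot(\xi/2)$, and $\lambda\coth\lambda\le\frac{13}{12}$. The function $\xi\cot(\xi/2)$ is concave and decreasing on $(0,\pi]$, exceeds $\frac65$ at $2\pi/3$, and vanishes at $\pi$. Bounding it from below by its chord on $[2\pi/3,\pi]$, we get
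\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{(-k'_\xi(1))_+}{k_\xi(1)}\dd\xi\le\frac13\cdot\frac{(13/12)^2}{12/5}<0.17 .
\]

Finally, bound the logarithm in \eqref{had} by its tangent at the value for $\Z$. The slope is $\varphi/(1+\varphi g_\xi(1))\le1/k_\xi(1)$. Using the concavity of $\tanh$, \eqref{tangent}, $\sum\delta_i=0$ and \eqref{bbound}, we obtain
\[
\cE(X)-\cE(\Z)\le\sum\big(0.17\,(d_i-\tfrac54)_+-b(d_i)\big)\le-\frac1{20}\sum b(d_i).
\]
This is negative unless all gaps equal $1$. Sharpness was shown in Example \ref{ex:nyq}. \proofend

\subsection{Proof of Theorem \ref{thm:cm}}

We may assume that $h=1$ and $\mathcal C(\tau)=\sum_ja_j\e^{-\lambda_j|\tau|}$ with $a_j>0$. Let $\epsilon\ge0$ be the error variance. The Toeplitz matrix $C_\Z+\epsilon I$ has symbol $S(\cos\theta)$, where
\[
S(z)=\epsilon+\sum_j\frac{a_j\sinh\lambda_j}{\cosh\lambda_j-z}.
\]
This rational function maps the upper half-plane into itself and is positive for $z\le1$. Therefore
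\[
-1/S(z)=\alpha+\beta z+\sum_l\frac{c_l}{z_l-z},\qquad \beta\ge0,\quad c_l>0,\quad z_l>1 .
\]
Its Taylor coefficients of positive order are nonnegative, and the first one is positive. Powers of $\cos\theta$ have nonnegative Fourier coefficients. So the entries $\alpha_{i-j}$ of $(C_\Z+\epsilon I)^{-1}$ satisfy $\alpha_k\le0$ for $k\ne0$, and $\alpha_1<0$.

By the concavity of $\Tr\ln$,
\begin{align*}
\cE(X)-\cE(\Z)&\le\Tr\big((C_\Z+\epsilon I)^{-1}(C_X-C_\Z)\big)\\
&=2\sum_{k\ge1}\alpha_k\sum_{i=1}^n\big(\mathcal C(t_{i+k}-t_i)-\mathcal C(k)\big).
\end{align*}
We finish with the classical argument for convex pair potentials \citep{vent}. The distances $t_{i+k}-t_i$ have mean $k$, and $\mathcal C$ is strictly convex on $(0,\infty)$. Hence each inner sum is nonnegative, and the one with $k=1$ is positive unless $X$ is equidistant. \proofend

\end{appendix}

\end{document}
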